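# A Spectral Law for the Error Floor of Momentum Tracking Push-Pull over Adaptive Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum tracking was introduced into Push-Pull to reduce an error floor attributed to the mismatch between its row- and column-stochastic matrices. We determine this floor, up to constants, for smooth non-convex objectives with bounded gradient variance. The matrices are drawn from a finite family with positive diagonals and a common root, by a scheduler that sees all past and current samples. For every such family and every nonnegative momentum filter with finite mean lag, the worst-case floor is comparable to the energy of the filter weighted by one explicit rational function. The constants depend only on the family. It follows that the families form four classes, with a computable index $p\in\{0,1,2,\infty\}$. The floor is zero if $p=\infty$, which includes every fixed graph. Otherwise, $r$ momentum stages with coefficient $\lambda$ leave a floor $\Theta(\lambda^{\min\{2p+1,2r\}}\sigma^2)$, and three stages are order-optimal among all filters with the same lag. With $\lambda$ tuned to the horizon, one stage attains the leading term $\sigma\sqrt{2L\Delta/(nT)}$ of centralized SGD if $p\ge1$ or if the schedule is fixed and periodic. With normalized local step sizes, it does so on all adaptively chosen, uniformly strongly connected graph sequences with weights bounded below.

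## I. Introduction

Push-Pull [2], [3] is a standard method for optimization over directed networks. It mixes models with a row-stochastic matrix and gradient trackers with a column-stochastic matrix, so it needs no doubly stochastic weights. Fan et al. [1] proposed Stochastic Momentum Tracking Push-Pull (SMTPP), which tracks a moving average of the gradients with coefficient $\lambda$. They argue that the mismatch of the two matrices creates a floor of order $\sigma^2$, and that the average acts as a low-pass filter that lowers it to $O(\lambda^2\sigma^2)$.

On a fixed graph, however, stochastic Push-Pull has no floor and achieves linear speedup [4], [5]. Recursive momentum improves its rate under mean-squared smoothness [8]. On periodic graphs, Wang et al. [6] showed that it still converges, but with an effective number of agents $n_{\rm eff}$ that can stay bounded as $n$ grows. They ask whether other algorithms can do better. Linear speedup on time-varying graphs is known for gradient tracking with doubly stochastic weights [7], and for stochastic gradient push under bounded heterogeneity [9].

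These results take the network to be independent of the samples. Independence can fail when links depend on the agents' states [11], when a slow sample delays a message [12], or when an adversary schedules the links. Momentum is known to help against data-dependent delays [12] and Byzantine workers [13]. It has not been known when mismatch creates a floor for momentum tracking, or how much of that floor a filter can remove.

In this paper, we answer both questions for smooth objectives, bounded variance, and finite families of weights with positive diagonals and a common root.

1. **A law for every family and every filter** (Theorem 1). For a nonnegative filter $h$ with finite mean lag, the worst-case floor is $\Theta(\sigma^2\int|\hat h|^2\Psi)$. Here $\Psi$ is a rational function computed from the family. The lower bound holds for every nonincreasing, nonsummable sequence of step sizes.
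2. **A complete classification** (Theorem 2). The order $2p$ of the zero of $\Psi$ at frequency zero takes only four values, however large the network. It determines the best floor available at a given lag. The $\lambda^2$ law suggested in [1] holds exactly when $p\in\{1,2\}$. If the push links of a strongly connected network can be weakened one at a time, the floor of SMTPP is instead $\Theta(\lambda\sigma^2)$, unless all pull matrices are doubly stochastic.
3. **The centralized rate against adaptive schedulers** (Theorem 3 and Corollary 1). With a tuned coefficient, SMTPP converges at rate $O(T^{-1/2})$ on every such family, with no bound on heterogeneity. In three settings it attains the centralized leading constant. One setting contains all the periodic networks of [6], so $n_{\rm eff}$ is not a barrier for algorithms that use the same matrices.

The constants in the first two results depend on the family and can be large. The lower bounds concern Push-Pull with a momentum filter. They do not apply to push-sum methods [9], [10], which conserve a weighted average exactly.

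Section II states the model. Section III presents the algorithm and the results. Section IV computes examples, and Section V concludes. The longer proofs are in the Appendix.

## II. Problem Setup

### A. Problem Formulation

A network of $n\ge2$ agents solves
$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x).$$
In round $k$, agent $i$ holds $x_{i,k}$ and samples $g_{i,k}=\nabla f_i(x_{i,k})+\xi_{i,k}$. All agents start from $x_0$. We measure the error by
$$\mathrm{Err}_T:=\frac1T\sum_{k=0}^{T-1}\mathbb E\max_i\|\nabla F(x_{i,k})\|^2 .$$

Local vectors are stacked as rows. For a matrix $U$ with rows $U_i$, write
$$\bar U=\tfrac1n\textstyle\sum_iU_i,\quad |U|=\tfrac1n\sum_i\|U_i\|,\quad \|U\|_\infty=\max_i\|U_i\|,\quad \operatorname{osc}U=\max_{i,j}\|U_i-U_j\|.$$
Sequences vanish at negative times unless stated otherwise, and $U'_k:=U_k-U_{k-1}$. For a random sequence, put
$$[\![a]\!]:=\Big(\frac1T\sum_{k<T}\mathbb E\|a_k\|^2\Big)^{1/2}.$$
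Delaying a sequence does not increase this norm. Hence convolution with a nonnegative deterministic kernel multiplies it by at most the sum of the kernel.

### B. Assumptions

Round $k$ uses a row-stochastic matrix $R_k$ and a column-stochastic matrix $C_k$. The graph of a matrix has an edge $j\to i$ when its $(i,j)$ entry is positive.

**Assumption 1.** Each $(R_k,C_k)$ belongs to a finite family $\mathcal W=\{(R^a,C^a):a\in\mathcal A\}$ of pairs with positive diagonals. Some agent $i_0$ reaches every agent in the graph of each $R^a$, and is reached by every agent in the graph of each $C^a$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, and $\Delta:=F(x_0)-\inf F<\infty$. We write $\zeta:=\frac1n\sum_i\|\nabla f_i(x_0)\|$.

**Assumption 3.** Let $\mathcal F_k$ be the history before the samples of round $k$. Given $\mathcal F_k$, the noises $\xi_{1,k},\dots,\xi_{n,k}$ are independent and centered, with second moments at most $\sigma^2$. The matrices of round $k$ are $\mathcal F_{k+1}$-measurable.

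Thus a *scheduler* may choose the matrices after seeing the current samples. It cannot alter or discard a sample.

The convergence rate needs less than Assumption 1. Put $R_{t:s}=R_{t-1}\cdots R_s$ and $C_{t:s}=C_{t-1}\cdots C_s$, with empty products equal to $I$. Let $\delta(R)$ be the largest total variation distance between two rows of $R$. This coefficient is submultiplicative [18]. The algorithm below also allows a diagonal matrix $D_k$ of relative step sizes in $[0,1]$. We take $D_k=I$ under Assumption 1.

**Assumption 4.** There are constants $\tau\in\mathbb N$, $\theta>0$ and $\chi\ge1$ such that the following hold on every realization.

(a) For all $k$, $\delta(R_{k+\tau:k})\le\frac12$ and $\delta(C_{k+\tau:k}^\top)\le\frac12$.

(b) Define probability vectors by $\mathbf 1\phi_k^\top=\lim_tR_{t:k}$ and $\pi_k=C_{k:0}\mathbf 1/n$. The *gains* $\theta_k:=\phi_k^\top D_k\pi_k$ satisfy
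$$\theta(t-s)-\tau\le\sum_{k=s}^{t-1}\theta_k\le\chi\theta(t-s)+\tau\qquad(0\le s\le t).$$

We put $K:=\tau/\theta\ge1$. Note that $\phi_k^\top=\phi_{k+1}^\top R_k$, as in [14], and that $\phi_k$ depends on future samples. The assumption remains true if $\tau$ is increased.

**Remark 1.** Assumption 1 implies Assumption 4. Let $\varpi$ be the smallest positive entry in the family, and let $\varpi_0=\varpi^{n-1}$. The set of agents reached from $i_0$ grows in every round until it is full. So column $i_0$ of any product of $n-1$ pull matrices is at least $\varpi_0$ entrywise. The same holds for row $i_0$ of any product of $n-1$ push matrices. This gives (a) and $\varpi_0^2/n\le\theta_k\le1$.

## III. Algorithm and Convergence Analysis

### A. The Algorithm

A *filter* is a sequence $h_t\ge0$, $t\ge0$, with $\sum_th_t=1$ and finite lag $\Lambda:=\sum_t(t+1)h_t$. Write $\hat h(z)=\sum_th_tz^t$.

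**Algorithm 1 (Push-Pull with momentum filter $h$).** Start from $X_0=\mathbf 1x_0$. In round $k\ge0$, sample the gradients $G_k$ at $X_k$ and set
$$M_k=\sum_{t\le k}h_tG_{k-t},\qquad V_k=C_{k-1}V_{k-1}+M'_k,\qquad X_{k+1}=R_k(X_k-\eta D_kV_k).$$

The *$r$-stage filter* has $\hat h(z)=\big(\lambda/(1-(1-\lambda)z)\big)^r$ with $\lambda\in(0,1]$. It passes the gradient through $r$ successive moving averages, and its lag is $1+r(1-\lambda)/\lambda$. The case $r=1$ is SMTPP, with the idle first round of [1] omitted. The case $\lambda=1$ is stochastic Push-Pull.

For any input sequence $U$, let $V^U_k=\sum_{s\le k}C_{k:s}U'_s$ be its tracker. Split $M=P+N$, where $P$ is the filtered true gradient and $N=h*\xi$ is the filtered noise. The weighted average $\tilde x_k:=\phi_k^\top X_k$ then satisfies
$$\tilde x_{k+1}=\tilde x_k-\eta\,\phi_k^\top D_k(V^P_k+V^N_k).\tag{1}$$

### B. Preliminary Lemmas

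**Lemma 1 (Tracking and Consensus Errors).** Under Assumption 4, let $\rho_t=2^{-\lfloor t/\tau\rfloor}$, so that $\sum_t\rho_t=2\tau$. Then
$$\|V^U_k-n\pi_k\bar U_k\|_\infty\le n\sum_{s\le k}\rho_{k-s}|U'_s|,\qquad \operatorname{osc}X_k\le2\eta\sum_{s<k}\rho_{k-s}\|V_s\|_\infty .$$

*Proof.* The first difference equals $\sum_s(C_{k:s}-\pi_k\mathbf 1^\top)U'_s$. Since $\pi_k$ is a convex combination of the columns of $C_{k:s}$, each entry of $C_{k:s}-\pi_k\mathbf 1^\top$ has modulus at most $\rho_{k-s}$. For the second bound, use $X_k=X_0-\eta\sum_{s<k}R_{k:s}D_sV_s$ and $\operatorname{osc}(RU)\le2\delta(R)\|U\|_\infty$. ∎

**Lemma 2 (Gain Decomposition).** Under Assumption 4, there are random $\vartheta_k\in[1,\chi]$ such that every input $U$ satisfies
$$\frac{\phi_k^\top D_kV^U_k}{n\theta}=\vartheta_k\bar U_k+\varepsilon^U_k+J^U_{k+1}-J^U_k,$$
where $[\![\varepsilon^U]\!]\le3K[\![\,|U'|\,]\!]$ and $\|J^U_k\|\le K\|\bar U_{k-1}\|$.

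*Proof.* See Appendix A.

The next lemma converts any such decomposition of the noise into a convergence bound. Define
$$\gamma:=n\theta\eta,\qquad \mu:=\chi\sqrt{\gamma L(\Lambda+K^2)}.$$

**Lemma 3 (Descent Inequality).** Let Assumptions 2–4 hold. Suppose that
$$\frac{\phi_k^\top D_kV^N_k}{n\theta}=\varrho\bar N_k+\varepsilon_k+J_{k+1}-J_k\tag{2}$$
for a constant $\varrho\ge0$ and square-integrable $\varepsilon_k,J_k$ with $J_0=0$. These need not be adapted. Put
$$A^2=\frac{\Delta}{\gamma T}+\frac{\gamma L\varrho^2\sigma^2}{2n},\qquad \mathcal N=[\![\bar N]\!]+K[\![\,|N'|\,]\!]+\frac{[\![J]\!]}{K}.$$
There are absolute constants $c_0,C_0>0$ such that $\mu\le c_0$ implies
$$\sqrt{\mathrm{Err}_T}\le(1+C_0\mu)A+C_0\Big([\![\varepsilon]\!]+\chi K\sqrt{\gamma L}\,\mathcal N+\frac{K\zeta\|h\|_2}{\sqrt T}\Big).$$

*Proof.* See Appendix B.

### C. Frequency Response of the Family

Let Assumption 1 hold. Fix a reference letter $o\in\mathcal A$, with pair $(R^o,C^o)$, Perron probability vectors $\phi^o,\pi^o$, and gain $\theta^o=\phi^{o\top}\pi^o$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. For a schedule $\omega\in\mathcal A^{\mathbb N}$, define
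$$\phi(\omega)=\phi_0,\qquad \psi(\omega)^\top=\sum_{k\ge0}\phi_k^\top C_{k:0}\Pi .$$
The vector $\psi$ measures the total future effect of a zero-sum perturbation of the trackers. Its periodic version appears in [6].

By uniform mixing, $\phi$ and $\psi$ are uniform limits of functions of finitely many letters. They are therefore bounded and uniformly continuous on $\mathcal A^{\mathbb N}$. Writing $a\omega$ for concatenation, we have
$$\phi(a\omega)=R^{a\top}\phi(\omega),\qquad \psi(a\omega)=\Pi\big(\phi(a\omega)+C^{a\top}\psi(\omega)\big).\tag{3}$$

The effect of using $a$ in place of $o$ is described by
$$u(a\omega):=\big((R^a-R^o)^\top\phi(\omega),\ (C^a-C^o)^\top\psi(\omega)\big).$$
Let $\mathcal U\subset\mathbb R^{2n}$ be the span of these vectors. Every $u=(\beta,\alpha)\in\mathcal U$ has $\beta^\top\mathbf 1=0$. Define the row vector
$$H_u(z):=(1-z)\big[\beta^\top(I-zR^o)^{-1}+\alpha^\top\big](I-zC^o)^{-1}.\tag{4}$$
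It has no pole in the closed unit disc, because $\beta^\top(R^o)^t$ and $(C^o)^t-(C^o)^{t-1}$ decay geometrically.

**Definition 1.** For an orthonormal basis $u^1,u^2,\dots$ of $\mathcal U$, let
$$\Psi(\nu)=\sum_j\|H_{u^j}(e^{\mathrm i\nu})\|^2,\qquad \|h\|_{\mathcal W}^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat h(e^{\mathrm i\nu})|^2\,\Psi(\nu)\,d\nu .$$
The *index* $p$ is the smallest order of vanishing at $z=1$ among the $H_u$, $u\in\mathcal U$. It is $\infty$ if they are all identically zero.

For an input $U$, run the fixed reference network:
$$V^o_k=C^oV^o_{k-1}+U'_k,\qquad Y^o_k=R^oY^o_{k-1}+V^o_k,\qquad Z_k(u):=\beta^\top Y^o_k+\alpha^\top V^o_k .$$
The map from $U$ to $Z(u)$ has transfer function $H_u$ and does not involve the schedule. The following identity is an analogue of the performance difference lemma [16].

**Lemma 4 (Comparison with a Fixed Graph).** Under Assumption 1, let $u_k=u(\omega_k\omega_{k+1}\cdots)$. For every schedule and every input,
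$$\phi_k^\top V^U_k=n\theta^o\bar U_k+Z_k(u_k)+J^o_{k+1}-J^o_k .\tag{5}$$
Here $J^o_0=0$ and $\|J^o_k\|\le\sum_tc_t|U_{k-t}|$, for a summable sequence $(c_t)$ that depends only on $\mathcal W$.

*Proof.* See Appendix C.

**Lemma 5 (The Index).** Under Assumption 1, $p\in\{0,1,2,\infty\}$. If $p\ge1$, then Assumption 4 holds with $\chi=1$ and $\theta=\theta^o$.

*Proof.* By (4),
$$\frac{H_u(z)(I-zC^o)(I-zR^o)}{1-z}=\beta^\top+\alpha^\top(I-zR^o).$$
Suppose that $H_u$ vanishes to order at least three at $z=1$. Then the right side is a polynomial of degree at most one with a double zero. It is identically zero, and so is $H_u$.

Now let $p\ge1$, and apply (5) with $U_k=\mathbf 1$ for $k\ge0$. The left side is $n\theta_k$, and $J^o_k$ is bounded. Each $Z_k(u^j)$ is a partial sum of the Taylor coefficients of $H_{u^j}(z)\mathbf 1$ at the origin, so it tends geometrically to $H_{u^j}(1)\mathbf 1=0$. Thus $\sum_{k<t}(\theta_k-\theta^o)$ is bounded uniformly in $t$ and in the schedule. Increasing $\tau$ gives the claim. ∎

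**Remark 2.** Both $\Psi$ and $p$ can be computed with polynomially many arithmetic operations in $n$ and $|\mathcal A|$. Schedules that end in $o^\infty$ are dense. So the span of all $(\phi(\omega),\psi(\omega))$ is the smallest subspace that contains $(\phi,\psi)(o^\infty)$ and is invariant under the linear maps (3). This subspace determines $\mathcal U$, and three Taylor coefficients at $z=1$ determine $p$.

### D. Convergence Analysis

Define the *floor* of a filter by
$$\Phi(h):=\limsup_{\eta\downarrow0}\ \sup\ \limsup_{T\to\infty}\ \mathrm{Err}_T .$$
The supremum is over all problems, oracles and schedulers that satisfy Assumptions 1–3 with the given $\mathcal W$, $L$ and $\sigma$.

**Theorem 1 (Spectral Law).** For every family satisfying Assumption 1, there are $c,C>0$, depending only on the family and its reference pair, such that every filter satisfies
$$c\,\sigma^2\|h\|_{\mathcal W}^2\le\Phi(h)\le C\,\sigma^2\|h\|_{\mathcal W}^2 .$$
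Moreover, let $f_i(x)=Lx^2/2$ and $x_0=0$, with independent $N(0,\sigma^2)$ noises. For each filter there is one scheduler under which
$$\limsup_{T\to\infty}\mathrm{Err}_T\ge c\,\sigma^2\|h\|_{\mathcal W}^2$$
for every deterministic, positive, nonincreasing sequence of step sizes $\eta_k$ with $\sum_k\eta_k=\infty$.

*Proof.* See Appendix D.

**Theorem 2 (Classification and Optimal Filters).** Let Assumption 1 hold and let $\sigma>0$. If $p=\infty$, then $\Phi(h)=0$ for every filter. If $p<\infty$, the following hold.

(a) The $r$-stage filter has $\Phi(h)=\Theta(\lambda^{\min\{2p+1,\,2r\}}\sigma^2)$, uniformly in $\lambda\in(0,1]$.

(b) The infimum of $\Phi(h)$ over filters with lag at most $\Lambda\ge1$ is $\Theta(\Lambda^{-(2p+1)}\sigma^2)$. The three-stage filter with lag $\Lambda$ attains this order.

The constants depend only on $\mathcal W$ and, in (a), on $r$.

*Proof.* The case $p=\infty$ is immediate from Theorem 1. Otherwise, $\Psi(\nu)\le C|\nu|^{2p}$ on $[-\pi,\pi]$, and $\Psi(\nu)\ge c|\nu|^{2p}$ near zero. Also
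$$\Big|\frac{\lambda}{1-(1-\lambda)e^{\mathrm i\nu}}\Big|^2=\frac{\lambda^2}{\lambda^2+4(1-\lambda)\sin^2(\nu/2)}\asymp\frac{\lambda^2}{\lambda^2+\nu^2}.$$
The integral of $\lambda^{2r}\nu^{2p}(\lambda^2+\nu^2)^{-r}$ over a fixed neighborhood of zero has order $\lambda^{2p+1}$ if $p<r$, and order $\lambda^{2r}$ otherwise. This proves (a).

A filter with lag at most $\Lambda$ satisfies $|\hat h(e^{\mathrm i\nu})-1|\le\Lambda|\nu|$. So $|\hat h|\ge\frac12$ for $|\nu|\le1/(2\Lambda)$, which gives the lower bound in (b). The upper bound is (a) with $r=3$, since $p\le2$. ∎

The orders of $\Phi/\sigma^2$ are listed below. The last column also shows that $p$ does not depend on the reference pair.

| Index | Push-Pull | SMTPP | Two stages | Three stages (optimal) |
|---|---|---|---|---|
| $0$ | $1$ | $\lambda$ | $\lambda$ | $\lambda$ |
| $1$ | $1$ | $\lambda^2$ | $\lambda^3$ | $\lambda^3$ |
| $2$ | $1$ | $\lambda^2$ | $\lambda^4$ | $\lambda^5$ |
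| $\infty$ | $0$ | $0$ | $0$ | $0$ |

When $p<\infty$, no fixed filter removes the floor. Letting the lag grow with the horizon does remove it, and the next theorem quantifies the cost. It does not require a finite family.

**Theorem 3 (Non-convex Convergence Rate).** Let Assumptions 2–4 hold, and run SMTPP with $\mu=\chi\sqrt{\gamma L(\lambda^{-1}+K^2)}\le c_0$. For an absolute constant $C$,
$$\sqrt{\mathrm{Err}_T}\le(1+C\mu)\sqrt{\frac{\Delta}{\gamma T}+\frac{\gamma L\sigma^2}{2n}}+C\Big((\chi-1)\sigma\sqrt{\frac\lambda n}+K\lambda\sigma+K\zeta\sqrt{\frac\lambda T}\Big).$$

*Proof.* Here $\|h\|_2^2\le\lambda$ and $\|h'\|_2^2\le2\lambda^2$. Orthogonality of the noises gives $[\![\bar N]\!]\le\sigma\sqrt{\lambda/n}$ and $[\![\,|N'|\,]\!]\le\sqrt2\lambda\sigma$, whatever the scheduler does. By Lemma 2, (2) holds with
$$\varrho=1,\qquad \varepsilon_k=(\vartheta_k-1)\bar N_k+\varepsilon^N_k,\qquad J=J^N.$$
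Therefore
$$[\![\varepsilon]\!]\le(\chi-1)\sigma\sqrt{\lambda/n}+5K\lambda\sigma,\qquad \mathcal N\le2\sigma\sqrt{\lambda/n}+2K\lambda\sigma .$$
Since $\chi\sqrt{\gamma L}\le\mu\min\{\sqrt\lambda,1/K\}$, we have $\chi K\sqrt{\gamma L}\,\mathcal N\le4\mu K\lambda\sigma$. Apply Lemma 3. ∎

**Corollary 1 (Linear Speedup).** Let Assumptions 2 and 3 hold with $\sigma,\Delta>0$.

(a) Under Assumption 4, let $C_1$ be a large absolute constant and let $T\ge C_1^2nK^4L\Delta/\sigma^2$. With $\lambda=C_1\sqrt{nL\Delta/(\sigma^2T)}$ and $\gamma=\lambda/(C_1\chi^2L)$, SMTPP satisfies
$$\mathrm{Err}_T=O\Big(\chi^2\sigma\sqrt{\frac{L\Delta}{nT}}+\frac{nK^2L\Delta+\zeta^2}{T}\Big)$$
with an absolute implied constant.

(b) With $\gamma=\sqrt{2n\Delta/(L\sigma^2T)}$ and $\lambda=T^{-1/3}$, SMTPP satisfies
$$\mathrm{Err}_T\le\big(1+O(T^{-1/12})\big)\,\sigma\sqrt{\frac{2L\Delta}{nT}}\qquad(T\to\infty)$$
in each of the following settings. The implied constant depends on the problem and network parameters.

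1. Assumption 1 holds and $p\ge1$. The scheduler is arbitrary.
2. Assumption 1 holds, and the schedule is deterministic and periodic.
3. The diagonals are positive, and all positive entries are at least $\varpi>0$. The pull graphs and the push graphs each have a strongly connected union over every $B$ consecutive rounds. Agent $i$ uses the step size $\gamma/(n\pi_{i,k})$. The scheduler is otherwise arbitrary.

*Proof.* In (a), $\lambda\le K^{-2}$ and $\mu^2\le2/C_1$. Substitute into Theorem 3.

For (b), it suffices to verify Assumption 4 with $\chi=1$. Indeed, then $\mu=O(T^{-1/12})$, and the last bracket in Theorem 3 is $O(T^{-1/3})$.

Setting 1 is Lemma 5. In setting 2, $\phi_k$ is periodic and $\pi_k$ converges geometrically to a periodic sequence. Take $\theta$ to be the limiting mean gain, which is positive by Remark 1.

In setting 3, every product over $(n-1)B$ rounds is at least $\varpi^{(n-1)B}$ entrywise. This gives Assumption 4(a) and $\pi_{i,k}\ge\theta:=\varpi^{(n-1)B}/n$. The stated step sizes correspond to $D_k=\operatorname{diag}(\theta/\pi_{i,k})$, for which $\theta_k=\theta$. ∎

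**Remark 3.** In setting 3, the weights $n\pi_{i,k}$ are the usual push-sum scalars, and neither $\gamma$ nor $\lambda$ depends on the network. The leading term in (b) is that of the standard bound for centralized SGD with $n$ samples per round, and its order is optimal [17]. On a periodic network and a quadratic objective, Push-Pull with its best constant step size has leading term $\sigma\sqrt{2L\Delta/(n_{\rm eff}T)}$ [6, Theorem 5.2]. Setting 2 replaces $n_{\rm eff}$ by $n$, using one extra local buffer and no extra samples or messages.

## IV. Examples

The index can be computed exactly, so we give examples in place of simulations.

### A. Fixed Graphs and Unreliable Links

If $\mathcal W$ has one element, then $\mathcal U=\{0\}$ and $p=\infty$. Mismatch alone therefore creates no floor, for any filter.

**Proposition 1.** Under Assumption 1, suppose that $C^o$ is irreducible. Suppose also that, for each edge $j\to i$ of its graph with $i\ne j$, the family contains a pair $\big(R^o,\ C^o+c(e_j-e_i)e_j^\top\big)$ with $c>0$. That is, agent $j$ may keep part of what it would send to $i$. Then $p=\infty$ if every $R^a$ is doubly stochastic, and $p=0$ otherwise.

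*Proof.* If every $R^a$ is doubly stochastic, then $\phi\equiv\mathbf 1/n$ and $\psi\equiv0$, so $\mathcal U=\{0\}$.

Conversely, let $p\ge1$. For the letter $a$ associated with $j\to i$, (4) gives
$$0=H_{u(a\omega)}(1)=c\,\big(\psi_j(\omega)-\psi_i(\omega)\big)\,\pi^o_j\,\mathbf 1^\top .$$
Since $\pi^o>0$ and the graph is connected, $\psi(\omega)$ is a constant vector. It is orthogonal to $\mathbf 1$, so it is zero. By (3), $\phi\equiv\mathbf 1/n$, and every $R^a$ is doubly stochastic. ∎

By Lemma 5, we also have $p=0$ whenever two members of the family have different static gains. This happens even on undirected graphs. With equal-neighbor weights, the triangle has gain $1/3$ and the three-vertex path has gain $17/49$.

### B. The Intermediate Classes

Let $n=3$, and put $f=(\frac14,\frac14,\frac12)^\top$, $e=(1,-1,0)^\top$ and $y=(-\frac12,-\frac12,1)^\top$. For $t\in\{0,\frac1{32}\}$, consider the two pairs
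$$R^o=\tfrac12(I+\mathbf 1f^\top),\quad C^o=\tfrac13\mathbf 1\mathbf 1^\top,\qquad R^a=R^o-t\,\mathbf 1e^\top,\quad C^a=C^o+\tfrac14ye^\top .$$
All entries are positive. Both $R^{o\top}$ and $R^{a\top}$ preserve the line $f+\mathbb Re$, so $\phi(\omega)$ lies on it. Since $C^oy=C^ay=0$, (3) gives $\psi^\top y=\phi^\top y=\frac14$.

Hence $\mathcal U$ is spanned by $u=(-te,\ e/16)$, and
$$H_u(z)=(1-z)\Big(\frac1{16}-\frac{t}{1-z/2}\Big)e^\top .$$
For $t=0$, the index is $1$. For $t=\frac1{32}$, we get $H_u(z)=\frac{(1-z)^2}{16(2-z)}e^\top$, and the index is $2$. Together with Section IV-A, this shows that all four classes occur with three agents.

## V. Conclusion

For finite families of weights with positive diagonals and a common root, we determined the worst-case floor of Push-Pull under every nonnegative momentum filter with finite lag, up to constants depending on the family. The floor is the energy that the filter passes at frequencies to which switching is sensitive. One index with four values gives the optimal tradeoff between floor and lag, and three momentum stages always attain it. With the coefficient tuned to the horizon, SMTPP converges against every scheduler. It matches the centralized leading term when the mean gain cannot be manipulated. The exact constants in Theorem 1 and the optimal transient time under adaptive switching remain open.

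## Appendix

All iterates have finite second moments, by induction from Assumptions 2 and 3.

### A. Proof of Lemma 2 (Gain Decomposition)

Put $b_0=0$. Let $\theta\vartheta_k$ be the point of $[\theta,\chi\theta]$ nearest to $b_k+\theta_k$, and set $b_{k+1}=b_k+\theta_k-\theta\vartheta_k$.

Suppose that $b_t>0$, and let $s<t$ be the last index with $b_s\le0$. For $s\le k<t$ we have $b_{k+1}>0$, which forces $\vartheta_k=\chi$. Hence $b_t\le\sum_{k=s}^{t-1}(\theta_k-\chi\theta)\le\tau$. The symmetric argument gives $b_t\ge-\tau$.

Now
$$\theta_k\bar U_k=\theta\vartheta_k\bar U_k+b_{k+1}\bar U_k-b_k\bar U_{k-1}-b_k\bar U'_k .$$
The stated identity therefore holds with
$$J^U_k=\frac{b_k\bar U_{k-1}}\theta,\qquad \varepsilon^U_k=\frac{\phi_k^\top D_k(V^U_k-n\pi_k\bar U_k)}{n\theta}-\frac{b_k\bar U'_k}\theta .$$
Lemma 1 and $|b_k|\le\tau$ give the bounds. ∎

### B. Proof of Lemma 3 (Descent Inequality)

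In this proof, $\lesssim$ hides absolute constants and $c_0$ is sufficiently small. Put
$$\bar\sigma=\frac\sigma{\sqrt n},\qquad \mathcal I_0=\frac{K\zeta\|h\|_2}{\sqrt T},\qquad \mathcal B=[\![\varepsilon]\!]+\chi K\sqrt{\gamma L}\,\mathcal N+\mathcal I_0 .$$
We use $\varrho\bar\sigma\sqrt{\gamma L}\le\sqrt2A$ several times.

**Step 1. A virtual sequence.** We extend the usual virtual sequence for momentum [15], [1]. Let $\tilde h_t=\sum_{j>t}h_j$, and let
$$\Xi_k=\sum_{t<k}(\bar\xi_t-\bar N_t)=\sum_{t<k}\tilde h_{k-1-t}\,\bar\xi_t .$$
This vector is $\mathcal F_k$-measurable. Since $\sum_t\tilde h_t^2\le\Lambda$, we have $[\![\Xi]\!]\le\sqrt\Lambda\,\bar\sigma$. Define
$$z_k=\tilde x_k+\gamma(J^P_k+J_k)-\gamma\varrho\,\Xi_k,\qquad q_k=\nabla F(z_k),\qquad d_k=\bar P_k-q_k .$$
Then $z_0=x_0$. By (1), (2) and Lemma 2,
$$z_{k+1}=z_k-\gamma(\vartheta_kq_k+w_k+\varrho\bar\xi_k),\qquad w_k:=\vartheta_kd_k+\varepsilon^P_k+\varepsilon_k .\tag{6}$$
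Write $Q=[\![q]\!]$, $W=[\![w]\!]$ and $m=[\![\bar P]\!]$. Also put
$$\kappa_k:=\max_i\|x_{i,k}-\gamma\varrho\,\Xi_k-z_k\|\le\operatorname{osc}X_k+\gamma K\|\bar P_{k-1}\|+\gamma\|J_k\| .$$

**Step 2. Network errors.** Let $v=[\![\,\|V\|_\infty]\!]/n$ and $\mathcal I=K[\![\,|P'|\,]\!]$. Lemma 1 gives
$$v\le m+2\mathcal I+2\mathcal N,\qquad [\![\operatorname{osc}X]\!]\le4\gamma Kv .$$
We have $\|X_{k+1}-X_k\|_\infty\le\operatorname{osc}X_k+\eta\|V_k\|_\infty$, and smoothness gives
$$|P'_k|\le h_k\zeta+L\sum_{t<k}h_t\|X_{k-t}-X_{k-t-1}\|_\infty .$$
Hence $\mathcal I\le\mathcal I_0+5\gamma LK^2v$.

Since $\gamma LK^2\le\mu^2$, these inequalities imply $v\lesssim m+\mathcal N+\mathcal I_0$. Together with $[\![\kappa]\!]\le\gamma K(4v+m+\mathcal N)$, this yields
$$\mathcal I+\sqrt{L/\gamma}\,[\![\kappa]\!]\lesssim\mu m+\mathcal B .\tag{7}$$

**Step 3. Lag of the filter.** Put $z_k=x_0$ and $q_k=\nabla F(x_0)$ for $k<0$. Then
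$$d_k=\sum_{t\le k}h_t\Big(\frac1n\sum_i\nabla f_i(x_{i,k-t})-q_{k-t}\Big)+\sum_{t\ge0}h_t(q_{k-t}-q_k)-\tilde h_k\nabla F(x_0).$$
The first sum has $[\![\cdot]\!]$-norm at most $L[\![\kappa]\!]+\gamma L\varrho\sqrt\Lambda\,\bar\sigma$. For the second, (6) and orthogonality of the $\bar\xi_k$ give
$$[\![z_{\cdot}-z_{\cdot-t}]\!]\le\gamma t(\chi Q+W)+\gamma\varrho\sqrt t\,\bar\sigma .$$
For the third, use $\|\nabla F(x_0)\|^2\le2L\Delta$. Altogether,
$$[\![d]\!]\le L[\![\kappa]\!]+\gamma L\Lambda(\chi Q+W)+2\gamma L\varrho\sqrt\Lambda\,\bar\sigma+\sqrt{2L\Delta\Lambda/T}.$$
By (7), $\chi[\![d]\!]\lesssim\mu(m+Q+W+A)+\mathcal B$.

We also have $m\le Q+[\![d]\!]$ and $W\le\chi[\![d]\!]+3\mathcal I+[\![\varepsilon]\!]$. Absorbing the terms $\mu[\![d]\!]$ and $\mu W$, we obtain
$$W+\mu m+\sqrt{L/\gamma}\,[\![\kappa]\!]\lesssim\Gamma:=\mu(Q+A)+\mathcal B .\tag{8}$$

**Step 4. Descent.** The point $z_k$ depends on the future, so $\mathbb E\langle q_k,\bar\xi_k\rangle$ need not vanish. However, $x_{1,k}-\gamma\varrho\,\Xi_k$ is $\mathcal F_k$-measurable and lies within $\kappa_k$ of $z_k$. Therefore
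$$|\mathbb E\langle q_k,\bar\xi_k\rangle|\le L\,\mathbb E\big[\kappa_k\|\bar\xi_k\|\big].$$
Apply smoothness to (6) on each realization, sum over $k<T$, and take expectations. Since $1\le\vartheta_k\le\chi$,
$$Q^2\le\frac\Delta{\gamma T}+QW+\varrho\bar\sigma L[\![\kappa]\!]+\frac{\gamma L}2(\chi Q+W+\varrho\bar\sigma)^2 .$$
By (8), $\varrho\bar\sigma L[\![\kappa]\!]\lesssim A\Gamma$ and $\sqrt{\gamma L}(\chi Q+W)\lesssim\Gamma$. Thus
$$Q^2-A^2\lesssim(Q+A)\Gamma+\Gamma^2 .$$
If $\mathcal B\ge Q+A$, then $Q\le\mathcal B$. Otherwise $\Gamma\le2(Q+A)$, and division by $Q+A$ gives $Q-A\lesssim\mu(Q+A)+\mathcal B$. In both cases $Q\le(1+C\mu)A+C\mathcal B$ for an absolute constant $C$.

Finally,
$$\sqrt{\mathrm{Err}_T}\le Q+L[\![\kappa]\!]+\gamma L\varrho[\![\Xi]\!]\le Q+C\Gamma ,$$
which proves the lemma. ∎

### C. Proof of Lemma 4 (Comparison with a Fixed Graph)

Write $\psi_k=\psi(\omega_k\omega_{k+1}\cdots)$, $u_k=(\beta_k,\alpha_k)$ and $E_k=V^U_k-V^o_k$. We split
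$$\phi_k^\top V^U_k=\phi_k^\top E_k+(\phi_k-\phi^o)^\top V^o_k+\phi^{o\top}V^o_k$$
and treat the three terms in turn.

First, $\mathbf 1^\top E_k=0$ and $E_{k+1}=C_kE_k+(C_k-C^o)V^o_k$. By (3), $\psi_k^\top E_k=\phi_k^\top E_k+\psi_{k+1}^\top C_kE_k$. Hence
$$\phi_k^\top E_k=\alpha_k^\top V^o_k+\psi_k^\top E_k-\psi_{k+1}^\top E_{k+1}.$$

Second, $V^o_k=Y^o_k-R^oY^o_{k-1}$ and $(\phi_k-\phi^o)^\top=\beta_k^\top+(\phi_{k+1}-\phi^o)^\top R^o$. Hence
$$(\phi_k-\phi^o)^\top V^o_k=\beta_k^\top Y^o_k+(\phi_{k+1}-\phi^o)^\top R^oY^o_k-(\phi_k-\phi^o)^\top R^oY^o_{k-1}.$$

Third, let $\psi^o=\psi(o^\infty)$. By (3), the row $\phi^{o\top}-\psi^{o\top}(I-C^o)$ is a multiple of $\mathbf 1^\top$. Multiplying by $\pi^o$ shows that the multiple is $\theta^o$. Since $\mathbf 1^\top V^o_k=n\bar U_k$ and $C^oV^o_k=V^o_{k+1}-U'_{k+1}$,
$$\phi^{o\top}V^o_k=n\theta^o\bar U_k+\psi^{o\top}(V^o_k-U_k)-\psi^{o\top}(V^o_{k+1}-U_{k+1}).$$

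Adding these identities proves (5) with
$$J^o_k=(\phi_k-\phi^o)^\top R^oY^o_{k-1}-\psi_k^\top E_k-\psi^{o\top}(V^o_k-U_k),\qquad J^o_0=0 .$$
The first term has norm at most $\operatorname{osc}Y^o_{k-1}\le2\sum_{s<k}\rho_{k-1-s}\|V^o_s\|_\infty$. By Lemma 1, both trackers are bounded by summable convolutions of $|U|$. Since $\psi$ is bounded, the bound on $J^o_k$ follows. ∎

### D. Proof of Theorem 1 (Spectral Law)

In this proof, constants depend only on the family and its reference pair. Take $U=N$ in Lemma 4. Each $Z_k(u^j)$ is a deterministic linear filter of the noises, with transfer function $\hat hH_{u^j}$. Orthogonality across agents and rounds, together with Parseval's identity, gives
$$\mathbb E\sup_{u\in\mathcal U,\ \|u\|\le1}\|Z_k(u)\|^2\le\sum_j\mathbb E\|Z_k(u^j)\|^2\le\sigma^2\|h\|_{\mathcal W}^2 .\tag{9}$$
Also $\mathbb E|N_k|^2\le\sigma^2$, so $\sup_k\mathbb E\|J^o_k\|^2\le C\sigma^2$.

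**Step 1. Upper bound.** Assumption 4 holds by Remark 1. Identity (5) has the form (2), with
$$\varrho=\frac{\theta^o}\theta,\qquad \varepsilon_k=\frac{Z_k(u_k)}{n\theta},\qquad J_k=\frac{J^o_k}{n\theta}.$$
The vectors $u_k\in\mathcal U$ are uniformly bounded. So (9) gives $[\![\varepsilon]\!]\le C\sigma\|h\|_{\mathcal W}$, however $u_k$ depends on the noise. Moreover, $\mathcal N\le C\sigma$. For small $\eta$, Lemma 3 yields
$$\limsup_T\sqrt{\mathrm{Err}_T}\le C\sigma\big(\|h\|_{\mathcal W}+\sqrt{\gamma L}\big),$$
uniformly over problems and schedulers. Let $\eta\downarrow0$.

**Step 2. A scheduler that creates drift.** Consider the Gaussian instance in the theorem, and assume that $\|h\|_{\mathcal W}>0$.

By continuity, finitely many vectors $u(\mathsf w\,o^\infty)$ span $\mathcal U$, where the $\mathsf w$ are finite words. Pad these words with $o$ to a common length $\ell$. Each $u^j$ is a fixed linear combination of these vectors. Hence, for the given filter, one of them, say $u^*=u(\mathsf w\,o^\infty)$, satisfies
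$$\lim_k\big(\mathbb EZ_k(u^*)^2\big)^{1/2}\ge c_1\sigma\|h\|_{\mathcal W},$$
where $c_1>0$ does not depend on $h$.

Let $\mathsf w'$ be $\mathsf w$ with its first letter replaced by $o$. Divide time into blocks of length $\ell+b$, where $b$ is chosen below. At the first round $t$ of a block, the scheduler computes $Z_t(u^*)$, which depends only on the noises up to round $t$. It plays $\mathsf w\,o^b$ if this number is positive, and $\mathsf w'o^b$ otherwise. The schedule does not depend on the step sizes.

In the last $b$ rounds of the block, $u_k=0$. In the first $\ell$ rounds, let $\hat u_k\in\mathcal U$ be the value that $u_k$ would take if all letters after the block were $o$. Uniform continuity gives $\|u_k-\hat u_k\|\le\epsilon_b$, where $\epsilon_b\to0$ as $b\to\infty$.

For $t<k<t+\ell$, the vector $\hat u_k$ is deterministic, because $\mathsf w$ and $\mathsf w'$ differ only in their first letter. So $\mathbb EZ_k(\hat u_k)=0$. For $k=t$, we have $\hat u_t=u^*\,\mathbb 1\{Z_t(u^*)>0\}$. Since $Z_t(u^*)$ is a centered Gaussian variable, (9) gives
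$$\sum_{k=t}^{t+\ell+b-1}\mathbb EZ_k(u_k)\ge\frac{(\mathbb EZ_t(u^*)^2)^{1/2}}{\sqrt{2\pi}}-\ell\epsilon_b\,\sigma\|h\|_{\mathcal W}.$$
Fix $b$ so that $\ell\epsilon_b\le c_1/5$. This choice does not depend on $h$. Since $\mathbb E\bar N_k=0$ and $\mathbb EJ^o_k$ is bounded, summing (5) gives
$$\mathcal D:=\liminf_T\frac1T\sum_{k<T}\mathbb E\,\phi_k^\top V^N_k\ge c_2\,\sigma\|h\|_{\mathcal W},\qquad c_2>0 .\tag{10}$$

**Step 3. Drift forces an error.** Put
$$\mathsf e_k=\mathbb E\max_i|Lx_{i,k}|,\qquad \bar{\mathsf e}=\limsup_T\frac1T\sum_{k<T}\mathsf e_k .$$
Jensen's inequality gives $\bar{\mathsf e}^2\le\limsup_T\mathrm{Err}_T$. Since $\mathbb E|P_k|\le\sum_th_t\mathsf e_{k-t}$, the tracker bound in Lemma 1 gives
$$\sum_{k<T}\mathbb E|\phi_k^\top V^P_k|\le n(1+4\tau)\sum_{k<T}\mathsf e_k .$$

Suppose that $n(1+4\tau)\bar{\mathsf e}<\mathcal D$. Then there are $c_3>0$ and $S<\infty$ such that
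$$\sum_{k<T}\big(\mathbb E\,\phi_k^\top V_k-c_3\big)\ge-S\qquad\text{for all }T.$$
Identity (1) also holds with varying step sizes. Since $\eta_k$ is nonincreasing, summation by parts gives
$$-\mathbb E\tilde x_T=\sum_{k<T}\eta_k\,\mathbb E\,\phi_k^\top V_k\ge c_3\sum_{k<T}\eta_k-\eta_0S\longrightarrow\infty .$$
But $\mathsf e_T\ge L|\mathbb E\tilde x_T|$, so $\bar{\mathsf e}=\infty$, a contradiction.

Hence $\bar{\mathsf e}\ge\mathcal D/(n(1+4\tau))$. With (10), this proves the second statement of the theorem. Taking constant step sizes gives the lower bound on $\Phi(h)$. ∎
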